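\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Bilinear Test for Horizon-Independent Regret in\\ Unconstrained Analytic Convex--Concave Games}
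\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does the scalar game $f(x,y)=xy$ reveal about a learning rule? It is the customary first test for min--max methods, while guarantees in nonlinear games are usually proved one rule at a time. We show that, at sufficiently small constant step sizes, the test is exact for unconstrained real-analytic convex--concave games that have an equilibrium. The result covers every explicit, consistent first-order rule with fixed coefficients and finitely many fading memory registers, and the two players may use different coefficients. If such a rule stays bounded on $xy$, then it stays bounded in each of these games, and the sum of the two regrets against bounded comparators has a horizon-independent bound. If it converges on $xy$, then its last iterate converges in each of these games. For example, plain alternating gradient descent--ascent has an $O(1/T)$ averaged duality gap, and the classical fourth-order Runge--Kutta method converges. Analyticity cannot be dropped: we construct one $C^\infty$ game in which, for every step size in $(0,1]$, alternating gradient descent--ascent has linear regret from some starting point. Following \citet{Ha2026}, we use the Noetherianity theorem of \citet{Frisch1967}. The step-size threshold depends on the rule, the game and the initial radius, and we do not quantify it.
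\end{abstract}

\section{Introduction}

Gradient-based learning in games is sensitive to small changes in the update rule. In the zero-sum game $f(x,y)=xy$, simultaneous gradient descent--ascent (GDA) spirals outward, alternating GDA cycles, and optimistic GDA converges. Since these behaviors can be read off two eigenvalues, bilinear games have become the standard place to compare alternation, momentum and extrapolation \citep{Gidel2019,ZhangYu2020,Bailey2020}.

It is far from clear that such a calculation should predict anything about a nonlinear game. Without strong convexity, the gradient flow may dissipate arbitrarily little energy. A discretization error of any order in the step size can then accumulate over time. Existing global guarantees avoid this problem through inequalities tailored to a particular rule \citep{Korpelevich1976,Popov1980,Mokhtari2020,Shugart2026}.

\citet{Ha2026} recently removed an accumulating error of this kind from the analysis of Optimistic Hedge, using the Noetherianity of rings of analytic functions. That argument concerns one algorithm. Its mechanism, however, is general: analyticity lets one bound an error by a multiple of a stabilizing term, however small that term is. This suggests a question about all rules at once:
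\begin{center}
\itshape
In analytic convex--concave games, does the single game $xy$ decide\\ which learning rules have horizon-independent regret?
\end{center}

\paragraph{Contributions.}
We show that it does, for unconstrained games, small constant step sizes, and the fixed-coefficient rules of Definition~\ref{def:rule}.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item \textbf{An exact bilinear test.} A rule has bounded iterates and horizon-independent total regret in every analytic convex--concave game if and only if it stays bounded on $xy$. It converges in every such game if and only if it converges on $xy$. For rules that treat all players alike, the guarantees extend to analytic monotone games with any number of players, with regret measured in the weak (Minty) form.
\item \textbf{An analytic inequality for monotone fields.} After one fixed skew-symmetric matrix is subtracted from an analytic monotone field, the remainder and its derivatives are bounded \emph{linearly} by the dissipation. This inequality carries stability over from $xy$ to nonlinear games.
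\item \textbf{A smooth counterexample.} The regret guarantee fails if ``analytic'' is replaced by ``$C^\infty$'', already for alternating GDA with three coordinates per player.
\end{enumerate}

Section~\ref{sec:related} discusses earlier results. Sections~\ref{sec:prelim} and~\ref{sec:main} give the setting and the theorems. Section~\ref{sec:overview} presents the main argument, and the appendices supply the remaining proofs.

\section{Related work}
\label{sec:related}

\textbf{Horizon-independent regret.}
For Optimistic Hedge in finite general-sum games, the individual regret bound has fallen from polylogarithmic \citep{DFG2021} to logarithmic \citep{Ha2026Log} to constant \citep{Ha2026}. With three or more players, the constant must be exponential in the number of actions \citep{Dagan2026}, whereas a modified rule achieves logarithmic dependence \citep{Soleymani2026}. We study a different class of games and ask for a classification of rules.

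\textbf{Convex--concave games.}
Extragradient and optimistic GDA have $O(1/T)$ averaged gaps whenever the gradient is Lipschitz \citep{Mokhtari2020}. \citet{Shugart2026} prove global convergence of alternating GDA with suitably chosen negative momentum. Plain alternating GDA has bounded regret in unconstrained bilinear games \citep{Bailey2020} and an $O(1/T)$ gap in matrix games \citep{Nan2026}. For nonbilinear games, \citet{Lee2024} prove linear convergence under strong convexity--concavity, with a step size that vanishes with the modulus. Table~\ref{tab:prior} summarizes these results. They have explicit step sizes and some allow constraints, so our theorem does not subsume them.

\begin{table}[t]
\centering\small
\caption{Global guarantees at a constant step size in two-player zero-sum games. All games are unconstrained except the matrix games.}
\label{tab:prior}
\begin{tabular}{@{}llll@{}}
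\toprule
Reference & Rule & Games & Step size\\
\midrule
\citet{Mokhtari2020} & Extragradient, optimistic GDA & Smooth convex--concave & Explicit\\
\citet{Bailey2020} & Alternating GDA & Bilinear & Explicit\\
\citet{Lee2024} & Alternating GDA & Strongly convex--concave & Explicit\\
\citet{Nan2026} & Alternating GDA & Matrix games & Explicit\\
\citet{Shugart2026} & Negative momentum & Smooth convex--concave & Explicit\\
This work & Every rule bounded on $xy$ & Analytic convex--concave & Implicit\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Linear and nonlinear stability.}
Numerical analysis has classical criteria for stability on monotone equations, including the equivalence of A-stability and G-stability \citep{Dahlquist1978} and algebraic stability \citep{Burrage1979}. Only implicit methods satisfy them. Many explicit Runge--Kutta methods can increase the norm in nonlinear dissipative problems \citep{Ranocha2021}. Such methods have nevertheless been used to train adversarial networks \citep{Qin2020}.

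\textbf{Closest prior work.}
From \citet{Ha2026} we take the idea of using Frisch's theorem to eliminate an error that grows with the horizon. \citet{Holding2021} show that the limiting trajectories of the continuous gradient flow of a convex--concave function solve a linear equation. Lemma~\ref{lem:rigid} is a quantitative form of this rigidity, strong enough to survive discretization. Its consequences resemble the rectangularity condition of \citet{Brezis1976}. Two further ingredients are standard: doubling inequalities for analytic families obtained from Noetherianity \citep{Francoise1997}, and making a Lyapunov function strict by integrating its dissipation \citep{Malisoff2009}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Games.}
We consider two settings, both on all of $\R^N$ with the Euclidean norm.
\begin{itemize}[leftmargin=2.6em,itemsep=2pt]
\item[(Z)] \emph{Zero-sum.} A profile is $z=(x,y)\in\R^{d_1}\times\R^{d_2}$. The function $f$ is real analytic, convex in $x$ and concave in $y$, and $F:=(\nabla_xf,-\nabla_yf)$. Let $P_1,P_2$ be the projections onto the two players' coordinates, and let $\cC:=\{c_1P_1+c_2P_2:c_1,c_2\in\R\}$.
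\item[(M)] \emph{Monotone.} The field $F:\R^N\to\R^N$ is real analytic and satisfies $\ip{F(z)-F(z')}{z-z'}\ge0$ for all $z,z'$. It may be the stacked gradient of a monotone game with any number of players. Let $\cC:=\{cI:c\in\R\}$.
\end{itemize}
The field in (Z) is also monotone. We always assume that an equilibrium, that is, a zero $z^\star$ of $F$, exists. Examples of analytic convex--concave functions include $g(x)+x^\top By-h(y)$ with logistic, log-sum-exp or convex polynomial $g,h$. So is the Gaussian smoothing of any convex--concave function of polynomial growth.

\begin{definition}[Learning rule]
\label{def:rule}
A \emph{rule} keeps an iterate $z^t\in\R^N$ and $r\ge0$ registers $v^t=(v_1^t,\ldots,v_r^t)\in(\R^N)^r$, with $v^1=0$. In round $t$ it makes $s\ge1$ queries $q_1^t,\ldots,q_s^t$ and updates as follows:
\begin{equation}
\begin{aligned}
q_j^t&=z^t+\sum_{k}\mathsf d_{jk}v_k^t-\eta\sum_{l<j}\mathsf a_{jl}F(q_l^t),\\
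z^{t+1}&=z^t-\eta\sum_j\mathsf b_jF(q_j^t),\qquad
v_k^{t+1}=\sum_{k'}\mathsf V_{kk'}v_{k'}^t-\eta\sum_j\mathsf c_{kj}F(q_j^t).
\end{aligned}
\label{eq:rule}
\end{equation}
Each coefficient is a fixed pair of reals $(c_1,c_2)$, independent of $\eta$ and of the game, which acts as $c_1P_1+c_2P_2$. We require \emph{consistency}, $\sum_j\mathsf b_j=I$, and \emph{fading memory}: each player's matrix $\mathsf V$ has spectral radius less than one. A rule is \emph{symmetric} if $c_1=c_2$ in every coefficient. In setting (M) we consider only symmetric rules.
\end{definition}

Explicit Runge--Kutta methods and extragradient are rules with $r=0$. So is alternating GDA, for which $\mathsf a_{21}=\mathsf b_1=P_1$ and $\mathsf b_2=P_2$. Optimism with weight $\alpha$ uses $q^t=z^t+\alpha v^t$ and $v^{t+1}=-\eta F(q^t)$. Momentum $\beta\in(-1,1)$ uses $q^t=z^t-\beta v^t$ and $v^{t+1}=\beta v^t-\eta F(q^t)$. Fixed delays and several steps per turn also fit the definition. A fixed ratio between the players' step sizes can be removed by rescaling $x$ and $y$.

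\paragraph{Regret.}
For $c=c_1P_1+c_2P_2$ write $\tilde c:=c_2P_1+c_1P_2$, and let $\tilde c:=c$ in (M). The \emph{effective profile} of round $t$ is
\[
\hat z^t:=\sum_j\tilde{\mathsf b}_jq_j^t .
\]
It averages each player's queries with the weights that the opponent's update gives them. It is the played profile when $s=1$, the extrapolated point for extragradient, and $(x^{t+1},y^t)$ for alternating GDA.

\begin{definition}[Regret and gap]
Fix $R>0$. In (Z), let $\cK=\cK_1\times\cK_2$ be the product of the closed balls of radius $R$ around $x^\star$ and $y^\star$. The individual regrets are
\[
\Reg_1(T):=\max_{u_1\in\cK_1}\sum_{t=1}^T\bigl[f(\hat z^t)-f(u_1,\hat y^t)\bigr],\qquad
\Reg_2(T):=\max_{u_2\in\cK_2}\sum_{t=1}^T\bigl[f(\hat x^t,u_2)-f(\hat z^t)\bigr].
\]
The total regret is $\Reg:=\Reg_1+\Reg_2$, and $\Gap(x,y):=\max_{u\in\cK}[f(x,u_2)-f(u_1,y)]$. In (M), let $\cK$ be the closed ball of radius $R$ around $z^\star$, and use the weak forms
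\[
\Reg(T):=\max_{u\in\cK}\sum_{t=1}^T\ip{F(u)}{\hat z^t-u},\qquad \Gap(z):=\max_{u\in\cK}\ip{F(u)}{z-u}.
\]
\end{definition}

In both settings, convexity gives
\begin{equation}
\Gap\Bigl(\frac1T\sum_{t=1}^T\hat z^t\Bigr)\le\frac{\Reg(T)}{T}.
\label{eq:gap}
\end{equation}

\paragraph{The bilinear test.}
On $f(x,y)=xy$ with step size $\theta$, one round of a rule is a linear map $\Phi(\theta)$ of $(z,v)$. The matrix $\Phi(0)=\diag(I,\mathsf V)$ has the eigenvalue $1$ twice, and its other eigenvalues lie in the open unit disk. Let $\gamma(\theta)$ be the product of the two eigenvalues of $\Phi(\theta)$ near $1$. This function is real analytic near $0$ (Appendix~\ref{app:normal}), so exactly one of the following cases occurs.

\begin{definition}[Type of a rule]
A rule is \emph{contracting}, \emph{neutral} or \emph{expanding} according as $\gamma(\theta)<1$, $\gamma(\theta)=1$ or $\gamma(\theta)>1$ for all sufficiently small $\theta>0$.
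\end{definition}

\section{Main Result}
\label{sec:main}

The type of a rule governs its behavior in every analytic game of Section~\ref{sec:prelim}.

\begin{theorem}[Transfer from $xy$ to analytic games]
\label{thm:main}
Fix a rule that is not expanding. Fix a game in setting \textup{(Z)}, or in setting \textup{(M)} if the rule is symmetric, together with an equilibrium $z^\star$ and a radius $R>0$. There are $\eta_\star>0$ and $C_\star<\infty$, depending only on these data, such that the following hold whenever $0<\eta\le\eta_\star$ and $\norm{z^1-z^\star}\le R$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item For every $t\ge1$, $\norm{z^t-z^\star}\le2\norm{z^1-z^\star}$.
\item For every $T\ge1$, $\Reg(T)\le C_\star/\eta$. Hence the averaged effective profile has gap at most $C_\star/(\eta T)$.
\item Suppose that the rule is contracting, or that the flow $\dot z=-F(z)$ has no nonconstant periodic orbit. Then $z^t$ and all queries $q_j^t$ converge to the equilibrium nearest to $z^1$.
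\item In \textup{(Z)}, if the rule is contracting, then $\sup_T\Reg_i(T)<\infty$ for $i=1,2$.
\end{enumerate}
\end{theorem}

Since $xy$ is itself an analytic game, the conditions on the rule are also necessary.

\begin{corollary}[Exactness of the test]
\label{cor:exact}
A rule satisfies conclusions \textup{(i)} and \textup{(ii)} in every game of setting \textup{(Z)} if and only if its iterates on $xy$ are bounded for all small step sizes. Otherwise, its regret on $xy$ is unbounded for all small step sizes and all $z^1\ne0$. With the same quantifiers on the step size and the starting point, a rule converges to an equilibrium in every game of setting \textup{(Z)} if and only if it does so on $xy$.
\end{corollary}

Table~\ref{tab:types} lists the types of some common rules. When $r=0$, $\gamma$ is the determinant of a $2\times2$ matrix. In the last two rows, the eigenvalues near $1$ solve $(\lambda-1)^2=-\theta^2g(\lambda)$, with $g(\lambda)=\prod_i(1+\alpha_i-\alpha_i/\lambda)$ and $g(\lambda)=\lambda\prod_i(1-\beta_i)/(1-\beta_i/\lambda)$ respectively. This gives $\gamma(\theta)=1+(1-g'(1))\theta^2+O(\theta^3)$.

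\begin{table}[t]
\centering\small
\caption{The bilinear test for some common rules.}
\label{tab:types}
\begin{tabular}{@{}lll@{}}
\toprule
Rule & $\gamma(\theta)$ & Type\\
\midrule
Simultaneous GDA & $1+\theta^2$ & Expanding\\
Heun's method & $1+\theta^4/4$ & Expanding\\
Alternating GDA, leapfrog & $1$ & Neutral\\
Extragradient & $1-\theta^2+\theta^4$ & Contracting\\
Three-stage, third-order Runge--Kutta & $1-\theta^4/12+\theta^6/36$ & Contracting\\
Classical fourth-order Runge--Kutta & $1-\theta^6/72+\theta^8/576$ & Contracting\\
Optimism with weights $\alpha_1,\alpha_2$ & $1+(1-\alpha_1-\alpha_2)\theta^2+O(\theta^3)$ & Contracting if $\alpha_1+\alpha_2>1$\\
Alternation with momenta $\beta_1,\beta_2$ & $1+\theta^2\sum_i\frac{\beta_i}{1-\beta_i}+O(\theta^3)$ & Contracting if $\sum_i\frac{\beta_i}{1-\beta_i}<0$\\
\bottomrule
\end{tabular}
\end{table}

Thus, at small step sizes, plain alternating GDA has an $O(1/T)$ averaged gap in every game of setting (Z). Its last iterate converges if $f$ is strictly convex and strictly concave, since the flow then has no cycles. The classical Runge--Kutta method converges in every game of setting (M), although its damping on $xy$ is only of order $\theta^6$.

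\begin{remark}[Individual regret of neutral rules]
Part (iv) does not extend to neutral rules. For alternating GDA on $xy$, we have $(x^t)^2-(x^{t+1})^2=2\eta x^{t+1}y^t+\eta^2(y^t)^2$. Summing along a nonzero orbit shows that $\Reg_2(T)$ grows linearly, even though the total regret is bounded.
\end{remark}

The next theorem shows that smoothness cannot replace analyticity in Theorem~\ref{thm:main}.

\begin{theorem}[Failure in a smooth game]
\label{thm:smooth}
There is a $C^\infty$ convex--concave function $f$ on $\R^3\times\R^3$, with a Lipschitz gradient and an equilibrium $z^\star=0$, that has the following property. For every $\eta\in(0,1]$ there is a starting point with $\norm{z^1}\le2$ from which the averaged effective profiles of alternating GDA converge to a point that is not an equilibrium. In particular, $\liminf_T\Reg(T)/T>0$ for $R=2$.
\end{theorem}

\section{Proof Overview}
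\label{sec:overview}

We split the field into a fixed skew-symmetric part and a monotone remainder. The bilinear test accounts exactly for the discretization errors that involve only the first part. Noetherianity bounds all other errors by $\eta^2$ times a quantity that the dynamics dissipates at rate $\eta$.

\subsection{Reduction to a Dissipation Estimate}

Translate so that $z^\star=0$, and in (Z) assume $f(0)=0$. Define
\[
A:=\tfrac12\bigl(F'(0)-F'(0)^\top\bigr),\qquad E(z):=F(z)-Az,\qquad D(z):=\ip{E(z)}{z}=\ip{F(z)}{z}.
\]
The remainder $E$ is analytic and monotone, $E(0)=0$, and $E'(0)$ is symmetric. We call $D\ge0$ the \emph{dissipation}, because $\frac{\mathrm d}{\mathrm dt}\norm z^2=-2D(z)$ along the flow. On each ball around $0$ we have $D(z)\le L\norm z^2$, where $L$ is a Lipschitz constant of $E$ on that ball.

In (Z), write $f(x,y)=x^\top By+\varphi(x,y)$ with $B:=\nabla^2_{xy}f(0)$. Then $A(x,y)=(By,-B^\top x)$, the function $\varphi$ is convex--concave, and $E=(\nabla_x\varphi,-\nabla_y\varphi)$. In both settings $cA=A\tilde c$ for $c\in\cC$. Therefore
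\begin{equation}
z^{t+1}-z^t=-\eta A\hat z^t-\eta\sum_j\mathsf b_jE(q_j^t).
\label{eq:telescope}
\end{equation}

\begin{lemma}[Regret from dissipation]
\label{lem:regret}
For every $\rho$ there is a constant $C$, independent of $\eta$ and $T$, such that if all queries have norm at most $\rho$, then
\[
\Reg(T)\le\frac{2R\norm{z^{T+1}-z^1}}{\eta}+C\sum_{t=1}^T\sum_{j=1}^sD(q_j^t).
\]
\end{lemma}

We prove this in Appendix~\ref{app:main}. It leaves two tasks: keeping the iterates bounded and bounding the total dissipation.

\subsection{Noetherianity and the Nonlinear Remainder}

We use the following theorem as a black box.

\begin{theorem}[{\citealp[Theorem~I.9]{Frisch1967}}]
\label{thm:frisch}
The ring of germs of real-analytic functions along a compact semianalytic subset of $\R^n$, such as a closed box, is Noetherian.
\end{theorem}

It implies that a member of an analytic family cannot be small on one ball and much larger on another. Appendix~\ref{app:analytic} gives the proof.

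\begin{lemma}[Uniform doubling]
\label{lem:doubling}
Let $\psi(\xi,a)$ be real analytic on $\R^n\times\R^k$. Let $\Xi\subset\R^n$ be bounded, and let $B_0,B_1\subset\R^k$ be balls. For every $j\ge0$ there is a constant $C$ such that
\[
\max_{|\beta|\le j}\ \sup_{a\in B_1}|\partial_a^\beta\psi(\xi,a)|\le C\sup_{a\in B_0}|\psi(\xi,a)|\qquad\text{for all }\xi\in\Xi.
\]
\end{lemma}

For a matrix $U$ with columns $u_1,\ldots,u_k\in\R^N$, define $e_U:\R^k\to\R^k$ by $e_U(a):=U^\top E(Ua)$. The next lemma is the key estimate. It bounds this whole map by the dissipation at the $k$ columns.

\begin{lemma}[Dissipation controls the remainder]
\label{lem:rigid}
For all $k$ and $\rho$ there is a constant $C$ such that, whenever $\norm{u_i}\le\rho$ for every $i$,
\[
\max_{|\beta|\le2}\ \sup_{\norm a\le\rho}\norm{\partial^\beta e_U(a)}\le C\sum_{i=1}^kD(u_i).
\]
\end{lemma}

\begin{proof}
Let $\iota_1,\ldots,\iota_k$ be the standard basis, let $\Sigma:=\operatorname{conv}\{0,\iota_1,\ldots,\iota_k\}$, and put $\nu(U):=\max_\Sigma\norm{e_U}$. The simplex $\Sigma$ contains a ball. By Lemma~\ref{lem:doubling} with parameter $U$, the $C^2$ norm of $e_U$ on any fixed ball is at most a constant times $\nu(U)$. It therefore suffices to show that $\nu(U)\le C\sum_iD(u_i)$.

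Suppose not. Then there is a sequence of matrices $U$ with $\nu(U)>0$ and $\sum_iD(u_i)/\nu(U)\to0$. The maps $e_U/\nu(U)$ are bounded in $C^2$ on every ball, so a subsequence converges locally in $C^1$ to a map $e$. The limit is monotone, $e(0)=0$, and $e'(0)$ is symmetric positive semidefinite. Moreover $\max_\Sigma\norm e=1$, and $\ip{e(\iota_i)}{\iota_i}=\lim D(u_i)/\nu(U)=0$.

The function $a\mapsto\ip{e(\iota_i)-e(a)}{\iota_i-a}$ is nonnegative and vanishes at $a=0$. Its gradient there must vanish, which gives $e(\iota_i)=-e'(0)\iota_i$. Pairing with $\iota_i$ yields $\ip{e'(0)\iota_i}{\iota_i}=0$. Hence $e'(0)\iota_i=0$ and $e(\iota_i)=0$.

The zero set of the continuous monotone map $e$ equals $\{a:\ip{e(b)}{b-a}\ge0\text{ for all }b\}$, so it is convex. Thus $e=0$ on $\Sigma$, a contradiction.
\end{proof}

We use Lemma~\ref{lem:rigid} through the following inequalities, proved in Appendix~\ref{app:analytic}.

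\begin{lemma}[Inequalities for the dissipation]
\label{lem:calculus}
For every $\rho$ there is a constant $C$ such that the following hold for all vectors $p,h,w$ of norm at most $\rho$ and all reals $|\alpha|,|\beta|\le\rho$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item $D(\alpha p+\beta h)\le C\bigl(D(p)+D(h)\bigr)$.
\item $|\ip{E(p)}{w}|+|\ip{E'(p)h}{w}|+|\ip{E''(p)[h,h]}{w}|\le C\bigl(D(p)+D(h)+D(w)\bigr)$.
\item $\norm{E(p)}^2+\norm{E'(p)h}^2+\norm{E'(p)^\top h}^2\le C\bigl(D(p)+D(h)\bigr)$.
\item In \textup{(Z)}, $D(P_ip)\le CD(p)$ and $D(p)\le C\bigl(\varphi(P_1p)-\varphi(P_2p)\bigr)$.
\item For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $p$ and $w$, such that
\[
|\ip{E(p)}{w}|\le\min\bigl\{\varepsilon D(w)+C_\varepsilon D(p),\ \varepsilon D(p)+C_\varepsilon D(w)\bigr\}.
\]
\end{enumerate}
\end{lemma}

\subsection{Averaging the Dissipation}

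A round moves $z$ in directions such as $Az$ and $P_1Az$. The dissipation in these directions can be large even when $D(z)=0$. We therefore average $D$ along the rotation generated by $A$:
\[
\delta(z):=\int_0^1D(e^{-\tau A}z)\dd\tau .
\]
Let $\cA:=\{\sum_kc_kA^k:c_k\in\cC\}$, where the sums are finite. Because $cA=A\tilde c$, this is the algebra generated by $A$ and $\cC$. It is closed under transposition, and its elements preserve $\ker A$.

\begin{lemma}[Averaged dissipation]
\label{lem:average}
For every $\rho$ there is a constant $C$ such that $D(Mz)\le C\delta(z)$ and $\delta(Mz)\le C\delta(z)$ whenever $M\in\cA$ and $\norm M,\norm z\le\rho$.
\end{lemma}

\begin{proof}
The linear span of $\{e^{-\tau A}:0\le\tau\le\frac12\}$ is finite dimensional, hence closed. Differentiating at $\tau=0$ shows that it contains every power of $A$. Choose $\tau_1,\ldots,\tau_n\in[0,\frac12]$ whose exponentials span it. The linear map $\cC^n\to\cA$ given by $(c_j)\mapsto\sum_jc_je^{-\tau_jA}$ is onto, so it has a linear right inverse.

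For $\tau\in[0,\frac12]$, apply this inverse to $Me^{\tau A}$. We get $M=\sum_jc_je^{-(\tau_j+\tau)A}$ with uniformly bounded $c_j\in\cC$. Lemma~\ref{lem:calculus}(a),(d) gives $D(Mz)\le C\sum_jD(e^{-(\tau_j+\tau)A}z)$. Integrating over $\tau\in[0,\frac12]$ proves the first bound. Applying the first bound to $e^{-\tau A}M$ and integrating proves the second.
\end{proof}

\subsection{A Normal Form from the Bilinear Test}

The matrix $A$ splits into a kernel and planes on which it is a multiple of the field of $xy$. The bilinear test therefore determines how the rule acts on $A$. From now on, $M$ denotes any matrix whose $N\times N$ blocks lie in $\cA$ and whose norm, for small $\eta$, is bounded in terms of the rule and $A$. It may depend on $\eta$ and may change from one occurrence to the next.

\begin{lemma}[Normal form]
\label{lem:normal}
For small $\eta$ there is an invertible matrix $S_\eta$, equal to the identity on $(\ker A)^{1+r}$, with $S_\eta^{\pm1}=I+\eta M$. In the coordinates $(\zeta,\eta\mu):=S_\eta(z,v)$, one round of the rule takes the form
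\begin{align}
q_j&=\zeta+\eta\Bigl(M\zeta+M\mu+\sum_{l<j}ME(q_l)\Bigr),\label{eq:nf-q}\\
\zeta^+&=G_\eta\zeta-\eta\sum_j(\mathsf b_j+\eta M)E(q_j),\qquad G_\eta=I-\eta A+\eta^2M,\label{eq:nf-zeta}\\
\mu^+&=(\mathsf V+\eta M)\mu+\sum_jME(q_j).\label{eq:nf-mu}
\end{align}
On $xy$ we have $G_\eta^\top G_\eta=\gamma(\eta)I$. In every game, $\norm{G_\eta\zeta}\le\norm\zeta$ if the rule is not expanding. If the rule is contracting, then $\norm\zeta^2-\norm{G_\eta\zeta}^2\ge\kappa_\eta\norm{A\zeta}^2$ for some $\kappa_\eta>0$.
\end{lemma}

The proof is linear algebra and appears in Appendix~\ref{app:normal}.

\subsection{From the Normal Form to the Regret Bound}

Define $\sigma_t:=\delta(\zeta^t)+\norm{\mu^t}^2$. The next lemma completes both tasks left by Lemma~\ref{lem:regret}.

\begin{lemma}[Summable dissipation]
\label{lem:lyapunov}
Under the hypotheses of Theorem~\ref{thm:main}, there are $c,C,\eta_\star>0$ such that the following hold for $0<\eta\le\eta_\star$ and $\norm{z^1}\le R$. For all $t$ and $j$, we have $\norm{z^t}\le2\norm{z^1}$ and $D(q_j^t)\le C\sigma_t$, and the vectors $\zeta^t,\mu^t,q_j^t$ have norm at most $C$. Moreover,
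\begin{equation}
\sum_{t\ge1}\Bigl(c\eta\sigma_t+\norm{\zeta^t}^2-\norm{G_\eta\zeta^t}^2\Bigr)\le2R^2 .
\label{eq:sum}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a bounded region.}
Since $\mathsf V$ has spectral radius below one, there are a norm $|\cdot|$ and a number $\lambda\in(0,1)$ such that, for small $\eta$, \eqref{eq:nf-mu} gives
\begin{equation}
|\mu^+|\le\lambda|\mu|+C_0\max_j\norm{E(q_j)}.
\label{eq:mu}
\end{equation}
The initial state has $\zeta^1=z^1+\eta Mz^1$ and $\mu^1=Mz^1$. Choose $\bar\mu$, independently of $\eta$ and $z^1$, so that $|\mu^1|\le\bar\mu$ and $C_0\max_{\norm q\le3R}\norm{E(q)}\le(1-\lambda)\bar\mu$. Let $\Omega:=\{(\zeta,\mu):\norm\zeta\le2R,\ |\mu|\le\bar\mu\}$.

For small $\eta$ the initial state lies in $\Omega$. From any state in $\Omega$, induction on $j$ in \eqref{eq:nf-q} gives $\norm{q_j}\le3R$. It follows that $\norm{\zeta^+}\le3R$ and $|\mu^+|\le\bar\mu$. All constants below are uniform over $\Omega$ and independent of $\eta$.

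\emph{Step 2: controlled vectors.}
Fix a state in $\Omega$ and put $\sigma:=\delta(\zeta)+\norm\mu^2$. Call a vector $p$ \emph{controlled} if $\norm p=O(1)$ and $\delta(p)=O(\sigma)$. The vector $\zeta$ is controlled. So is any vector of squared norm $O(\sigma)$, including each component of $\mu$.

By Lemmas~\ref{lem:calculus}(a) and~\ref{lem:average}, sums of controlled vectors and their images under bounded elements of $\cA$ are controlled. Lemma~\ref{lem:average} also gives $D(p)=O(\sigma)$ for controlled $p$. Hence, for controlled $p,h,w$, the left sides of Lemma~\ref{lem:calculus}(b),(c) are $O(\sigma)$. In particular, $E(p)$ is controlled.

Induction on $j$ in \eqref{eq:nf-q} now gives $q_j=\zeta+\eta p_j$ with $p_j$ controlled. Thus $D(q_j)=O(\sigma)$ and
\[
E(q_j)=E(\zeta)+\eta g_j,\qquad g_j:=\int_0^1E'(\zeta+\tau\eta p_j)p_j\dd\tau,\qquad \norm{g_j}^2=O(\sigma).
\]
Using $\sum_j\mathsf b_j=I$ in \eqref{eq:nf-zeta}, we obtain
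\begin{equation}
\zeta^+=G_\eta\zeta-\eta E(\zeta)-\eta^2g,\qquad g:=\sum_j\bigl(\mathsf b_jg_j+ME(q_j)\bigr).
\label{eq:step}
\end{equation}
Here $\norm g^2=O(\sigma)$. Also $\ip gw=O(\sigma)$ for every controlled $w$, because $\mathsf b_jw$ and $M^\top w$ are controlled.

\emph{Step 3: three one-round estimates.}
The vector $G_\eta\zeta$ is $\zeta$ plus $\eta$ times a controlled vector. Squaring \eqref{eq:step} therefore gives
\begin{equation}
\norm{\zeta^+}^2=\norm{G_\eta\zeta}^2-2\eta D(\zeta)+O(\eta^2\sigma).
\label{eq:est1}
\end{equation}
To turn the term $-D$ into $-\delta$, define
\[
W(z):=-\int_0^1(1-\tau)D(e^{-\tau A}z)\dd\tau .
\]
Integration by parts gives $\ip{\nabla W(z)}{-Az}=D(z)-\delta(z)$. We also have
\[
\nabla D(p)=E(p)+E'(p)^\top p,\qquad D''(p)[h,h]=2\ip{E'(p)h}{h}+\ip{E''(p)[h,h]}{p}.
\]
By Lemma~\ref{lem:calculus}(c), $\norm{\nabla W(\zeta)}\le C\sqrt{\delta(\zeta)}$ and $\norm{E(\zeta)}\le C\sqrt{D(\zeta)}$. By Lemma~\ref{lem:calculus}(b), $\ip{\nabla W(p)}{h}$ and $W''(p)[h,h]$ are $O(\sigma)$ for controlled $p,h$.

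By \eqref{eq:step}, $\zeta^+-\zeta$ equals $-\eta A\zeta-\eta E(\zeta)$ plus $\eta^2$ times a controlled vector. Taylor's theorem yields
\begin{equation}
\begin{aligned}
W(\zeta^+)-W(\zeta)&\le\eta\Bigl(D(\zeta)-\delta(\zeta)+C\sqrt{\delta(\zeta)D(\zeta)}\Bigr)+O(\eta^2\sigma)\\
&\le\eta\Bigl(C_1D(\zeta)-\tfrac12\delta(\zeta)\Bigr)+O(\eta^2\sigma).
\end{aligned}
\label{eq:est2}
\end{equation}
Finally, square \eqref{eq:mu} using $(\lambda a+b)^2\le\lambda a^2+b^2/(1-\lambda)$, and use $\norm{E(q_j)}^2\le CD(\zeta)+O(\eta^2\sigma)$. After enlarging $C_1$, this gives
\begin{equation}
|\mu^+|^2-|\mu|^2\le-(1-\lambda)|\mu|^2+C_1D(\zeta)+O(\eta^2\sigma).
\label{eq:est3}
\end{equation}

\emph{Step 4: the Lyapunov function.}
Let $L\ge1$ be a Lipschitz constant of $E$ on the ball of radius $3R$, so that $-L\norm z^2\le W(z)\le0$ there. Put $\varepsilon:=\min\{1/C_1,1/(4L)\}$ and
\[
\cL(\zeta,\mu):=\norm\zeta^2+\varepsilon W(\zeta)+\varepsilon\eta|\mu|^2 .
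\]
Add \eqref{eq:est1}, $\varepsilon$ times \eqref{eq:est2}, and $\varepsilon\eta$ times \eqref{eq:est3}. The terms in $D(\zeta)$ have a nonpositive sum. The terms in $\delta(\zeta)$ and $|\mu|^2$ sum to at most $-2c\eta\sigma$, for a constant $c>0$. For small $\eta$ this absorbs the error $O(\eta^2\sigma)$, so
\begin{equation}
\cL(\zeta^+,\mu^+)-\cL(\zeta,\mu)\le-c\eta\sigma-\bigl(\norm\zeta^2-\norm{G_\eta\zeta}^2\bigr)\le0 .
\label{eq:decrease}
\end{equation}

For $\norm\zeta\le3R$ we have $\cL\ge\frac34\norm\zeta^2+\varepsilon\eta|\mu|^2$. Initially $\cL\le(1+O(\eta))\norm{z^1}^2\le\frac32\norm{z^1}^2$. By induction on $t$, the state stays in $\Omega$, with $\norm{\zeta^t}^2\le2\norm{z^1}^2$ and $\eta|\mu^t|^2=O(\norm{z^1}^2)$. Since $z=\zeta+\eta M\zeta+\eta^2M\mu$, we get $\norm{z^t}\le2\norm{z^1}$ for small $\eta$. Summing \eqref{eq:decrease} over $t$ proves \eqref{eq:sum}.
\end{proof}

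\paragraph{Completing the proof.}
Lemmas~\ref{lem:regret} and~\ref{lem:lyapunov} give parts (i) and (ii) of Theorem~\ref{thm:main}. Appendix~\ref{app:main} derives parts (iii) and (iv) from \eqref{eq:sum}.

\section{Discussion}

\paragraph{Implications.}
For small step sizes and unconstrained analytic games, an eigenvalue calculation on $xy$ is a complete qualitative analysis of a rule. In particular, bounded total regret needs no optimism, extrapolation or other source of damping. It is enough that the rule does not gain energy on $xy$. Theorem~\ref{thm:smooth} shows that for neutral rules this conclusion relies on analyticity.

\paragraph{Comparison with \citet{Ha2026}.}
Ha applies Noetherianity to the temporal differences of one algorithm, and absorbs the resulting error into the negative variance term that optimism provides. We apply it to spatial derivatives of the game, before any algorithm is chosen. The error is then absorbed by the game's own dissipation, which is why one argument covers every rule. Ha's theorem gives individual regret in general-sum games on simplices, uniformly over games of a given size. Neither theorem implies the other.

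\paragraph{Limitations.}
The constants $\eta_\star$ and $C_\star$ depend on the game and come from nonconstructive arguments. Our proofs do not cover projections, adaptive coefficients or noisy gradients. The smooth counterexample concerns a neutral rule, and we do not determine whether smoothness suffices for every contracting rule.

\section{Conclusion}

We showed that, at small constant step sizes, the game $xy$ determines which fixed-coefficient rules have horizon-independent total regret in all unconstrained analytic convex--concave games, and which of them converge. The proof rests on a Noetherian inequality that bounds the nonlinear part of a monotone field by its dissipation. Explicit step-size thresholds, and a comparable test for constrained games, are natural next questions.

\appendix

\section{Proof of the main result}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
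Fix $u\in\cK$, so that $\norm u\le2R$, and drop the round index. Put $\bar D:=\sum_jD(q_j)$. Lemma~\ref{lem:calculus}(a),(d) gives $D(\hat z)\le C\bar D$ and $D(\mathsf b_ju)\le CD(u)$.

The contribution of the round to the total regret against $u$ is $-\ip{A\hat z}{u}+X$, where
\[
X:=\ip{E(u)}{\hat z}-D(u)\quad\text{in (M)},\qquad X:=\varphi(\hat x,u_2)-\varphi(u_1,\hat y)\quad\text{in (Z)}.
\]
We claim that $X\le-c_0D(u)+C\bar D$ for some $c_0>0$. In (M) this follows from Lemma~\ref{lem:calculus}(e) with $\varepsilon=\frac12$. In (Z), convexity and concavity give
\[
X\le-\bigl(\varphi(u_1,0)-\varphi(0,u_2)\bigr)+\ip{E(\hat x,u_2)}{P_1\hat z}+\ip{E(u_1,\hat y)}{P_2\hat z}.
\]
By Lemma~\ref{lem:calculus}(d), the first term is at most $-D(u)/C$. By parts (a) and (d), $D(\hat x,u_2)$ and $D(u_1,\hat y)$ are at most $C(D(u)+\bar D)$. Part (e) therefore bounds the other two terms by $C\varepsilon D(u)+C'_\varepsilon\bar D$. A small $\varepsilon$ proves the claim.

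By \eqref{eq:telescope},
\[
-\ip{A\hat z}{u}=\frac{\ip{z^+-z}{u}}{\eta}+\sum_j\ip{E(q_j)}{\mathsf b_ju}.
\]
Lemma~\ref{lem:calculus}(e) bounds the last sum by $c_0D(u)+C\bar D$. The terms in $D(u)$ cancel, so the round contributes at most $\ip{z^+-z}{u}/\eta+C\bar D$. Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is contained in Lemma~\ref{lem:lyapunov}. For part (ii), Lemmas~\ref{lem:regret} and~\ref{lem:lyapunov} give
\[
\Reg(T)\le\frac{6R^2}{\eta}+C\sum_{t\ge1}\sigma_t\le\frac{C_\star}{\eta},
\]
and \eqref{eq:gap} gives the bound on the gap.

\emph{Part (iii).}
Let $\cZ:=\{z:\delta(z)=0\}$. By Lemmas~\ref{lem:calculus} and~\ref{lem:average}, $\cZ$ is a linear subspace, it is invariant under $\cA$, and $E=0$ on it. For $p\in\cZ$, monotonicity gives $\ip{E(z)}{z-\tau p}\ge0$ for every real $\tau$. Hence $E(z)\perp\cZ$ for all $z$.

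The set of equilibria is the subspace $\cN:=\cZ\cap\ker A$. Indeed, $F=0$ on $\cN$. Conversely, $F(p)=0$ implies in turn $D(p)=0$, $E(p)=0$, $Ap=0$ and $\delta(p)=0$. The subspace $\cN$ is invariant under $\cC$ and orthogonal to every value of $F$. By \eqref{eq:rule}, the orthogonal projection of $z^t$ onto $\cN$ does not depend on $t$.

By \eqref{eq:sum}, $\mu^t\to0$ and every limit point of $\zeta^t$ lies in $\cZ$. If the rule is contracting, then \eqref{eq:sum} and Lemma~\ref{lem:normal} also give $A\zeta^t\to0$. If instead the flow has no nonconstant periodic orbit, then $A$ vanishes on $\cZ$. Otherwise $\cZ$ would contain a plane on which the flow $\dot z=-Az$ is a nontrivial rotation.

In both cases every limit point of $\zeta^t$ lies in $\cN$. Since $S_\eta$ is the identity on $(\ker A)^{1+r}$, every limit point of the bounded sequence $(z^t,v^t)$ has the form $(p,0)$ with $p\in\cN$. This $p$ must be the projection of $z^1$ onto $\cN$, so the sequence converges. The queries are continuous functions of the state and all equal $p$ at $(p,0)$. They therefore converge to $p$ as well.

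\emph{Part (iv).}
Since $f(\hat x,0)\ge0\ge f(0,\hat y)$, the definitions give
\[
\Reg_i(T)\le\Reg(T)+\sum_{t\ge1}|f(\hat z^t)|.
\]
Let $B^+$ be the pseudoinverse of $B$. The identity $B=BB^+B$ gives $|\hat x^\top B\hat y|\le C\norm{A\hat z}^2$. Since $\cA$ preserves $\ker A$, \eqref{eq:nf-q} and Lemma~\ref{lem:calculus}(c) give $\norm{A\hat z^t}^2\le C(\norm{A\zeta^t}^2+\sigma_t)$. By Lemma~\ref{lem:calculus},
\[
|\varphi(\hat z^t)|=\Bigl|\int_0^1\ip{E(\tau\hat z^t)}{(P_1-P_2)\hat z^t}\dd\tau\Bigr|\le C\sigma_t .
\]
For a contracting rule, both $\sigma_t$ and $\norm{A\zeta^t}^2$ are summable by \eqref{eq:sum}. Hence $\sum_t|f(\hat z^t)|<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
On $xy$ we have $E=0$. For small $\eta$, Lemma~\ref{lem:normal} gives $\norm{\zeta^t}^2=\gamma(\eta)^{t-1}\norm{\zeta^1}^2$, $\mu^t\to0$ and $z^t=(I+\eta M)\zeta^t+o(1)$. Also $\zeta^1\ne0$ when $z^1\ne0$. Thus, from any $z^1\neq0$, a contracting rule converges to the unique equilibrium $0$. A neutral rule stays bounded and does not converge to $0$, and an expanding rule diverges.

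By \eqref{eq:telescope}, the regret on $xy$ equals $R(|x^{T+1}-x^1|+|y^{T+1}-y^1|)/\eta$, which is unbounded for an expanding rule. The converse implications are Theorem~\ref{thm:main}.
\end{proof}

\section{Analytic estimates}
\label{app:analytic}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Let $K$ be a closed box containing $\Xi\times(B_0\cup B_1)$. In the ring of analytic germs along $K$, let $I_m$ be the ideal generated by $\{\partial_a^\beta\psi:|\beta|\le m\}$. By Theorem~\ref{thm:frisch}, $I_{m+1}=I_m$ for some $m\ge j$. So on $K$, each derivative of order $m+1$ is a linear combination of derivatives of order at most $m$, with bounded coefficients.

Let $\mathcal J(\xi,a):=(\partial_a^\beta\psi(\xi,a))_{|\beta|\le m}$, and let $a_0$ be the center of $B_0$. We have just shown that $\norm{\nabla_a\mathcal J}\le C\norm{\mathcal J}$ on $K$. Gr\"onwall's inequality along segments gives
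\begin{equation}
\norm{\mathcal J(\xi,a)}\le C_1\norm{\mathcal J(\xi,a_0)}\qquad\text{for }(\xi,a)\in K.
\label{eq:jet}
\end{equation}

Let $p$ be the Taylor polynomial of $\psi(\xi,\cdot)$ of degree $m$ at $a_0$. Let $\varepsilon\le1$ be smaller than the radius of $B_0$. On the ball of radius $\varepsilon$ around $a_0$, Taylor's theorem and \eqref{eq:jet} give $|\psi-p|\le C_2\varepsilon^{m+1}\norm{\mathcal J(\xi,a_0)}$. By rescaling and the equivalence of norms on polynomials of degree at most $m$, the supremum of $|p|$ on this ball is at least $c\varepsilon^m\norm{\mathcal J(\xi,a_0)}$.

Fix such an $\varepsilon$ with $\varepsilon\le c/(2C_2)$. Then $\sup_{B_0}|\psi(\xi,\cdot)|\ge\frac12c\varepsilon^m\norm{\mathcal J(\xi,a_0)}$. Together with \eqref{eq:jet}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
Lemma~\ref{lem:rigid} holds for every radius, so we may enlarge $\rho$ whenever needed.

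(a) Apply Lemma~\ref{lem:rigid} with $U=[p,h]$, and use $D(Ua)=\ip{e_U(a)}{a}$.

(b) With $U=[p,h,w]$, the three inner products are the third coordinates of $e_U$, $\partial_2e_U$ and $\partial_2^2e_U$ at $a=(1,0,0)$.

(c) Let $g$ be one of the three vectors. Each of them is bounded. By (b), with the roles of $h$ and $w$ exchanged in the third case,
\[
|\ip gw|\le C\bigl(D(p)+D(h)\bigr)+CL\norm w^2\qquad\text{for }\norm w\le\rho .
\]
Take $w=\tau g$, where $\tau>0$ is a constant so small that $\norm w\le\rho$ and $CL\tau\le\frac12$.

(d) Let $p=(x,y)$. Convexity and concavity give $D(p)\ge\varphi(x,0)-\varphi(0,y)$. The convex function $\varphi(\cdot,0)$ is nonnegative, because it vanishes at $0$ together with its gradient. Hence
\[
\varphi(x,0)\ge\varphi(x,0)-\varphi(x/2,0)\ge D(P_1p/2).
\]
Similarly $-\varphi(0,y)\ge D(P_2p/2)$. Thus
\[
D(p)\ge\varphi(P_1p)-\varphi(P_2p)\ge D(P_1p/2)+D(P_2p/2).
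\]
By (a), a constant times the right side bounds both $D(P_ip)$ and $D(p)$.

(e) Lemma~\ref{lem:rigid} with $k=1$ and $e_w(0)=0$ gives $D(\tau w)=\tau e_w(\tau)\le C\tau^2D(w)$ for $0<\tau\le1$. Applying (b) to $\tau w$ with $h=0$, we get
\[
|\ip{E(p)}{w}|\le C\tau^{-1}D(p)+C\tau D(w).
\]
A small $\tau$ gives the first bound. For the second, let $\lambda\ge1$. Monotonicity at the points $p$ and $\pm\lambda w$ gives
\[
\pm\lambda\ip{E(p)}{w}\le D(p)+D(\pm\lambda w)+|\ip{E(\pm\lambda w)}{p}|\le2D(p)+C_\lambda D(w).
\]
The last step uses (a) and the first bound with $\varepsilon=1$, both at radius $\lambda\max\{\rho,1\}$. Take $\lambda\ge2/\varepsilon$.
\end{proof}

\section{Normal form of a rule}
\label{app:normal}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
\emph{Step 1: the game $xy$.}
The field is $Jz$, where $J=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$. Let $\cA_0$ be the algebra of all real $2\times2$ matrices in setting (Z), and the span of $I$ and $J$ in setting (M). The matrix $\Phi(\theta)$ is polynomial in $\theta$, and its blocks lie in $\cA_0$. By consistency, its upper left block is $I-\theta J+O(\theta^2)$.

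Let $\Pi(\theta)$ be the spectral projector of $\Phi(\theta)$ for the two eigenvalues near $1$. It is given by the resolvent integral over a small circle around $1$, so it is analytic in $\theta$ \citep[Chapter~II]{Kato1966}. For each small real $\theta$ it is a real polynomial in $\Phi(\theta)$, so its blocks lie in $\cA_0$. Put
\[
S_0:=\Pi(0)\Pi(\theta)+(I-\Pi(0))(I-\Pi(\theta))=I+O(\theta).
\]
Then $S_0\Pi(\theta)=\Pi(0)S_0$, so $S_0\Phi S_0^{-1}$ commutes with $\Pi(0)=\diag(I,0)$. Therefore
\[
S_0\Phi S_0^{-1}=\diag\bigl(G_0(\theta),\mathsf V+O(\theta)\bigr),
\]
and $\gamma=\det G_0$ is analytic. To first order in $\theta$, conjugation adds a commutator with $\diag(I,\mathsf V)$, whose upper left block is zero. Hence $G_0=I-\theta J+O(\theta^2)$.

Let $Q$ be the symmetric part of $JG_0/\theta$. Then $Q\in\cA_0$ and $Q=I+O(\theta)$. Every $2\times2$ matrix satisfies $G_0^\top JG_0=(\det G_0)J$. Multiplying on the right by $G_0$ and taking symmetric parts gives $G_0^\top QG_0=\gamma Q$. Set
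\[
S(\theta):=\diag(Q^{1/2},I)S_0,\qquad G(\theta):=Q^{1/2}G_0Q^{-1/2}.
\]
Then $S^{\pm1}=I+O(\theta)$ and $S\Phi S^{-1}=\diag(G,\mathsf V+O(\theta))$, with $G=I-\theta J+O(\theta^2)$ and $G^\top G=\gamma I$. All blocks still lie in $\cA_0$, because the inverse and the positive square root of a matrix are polynomials in that matrix.

\emph{Step 2: the linear field $A$.}
The space $\R^N$ is the orthogonal sum of $\ker A$ and planes on which $A=\omega J$, with $\omega>0$, in an orthonormal basis. In (M) this is the real normal form of a skew-symmetric matrix. In (Z) it follows from the singular value decomposition of $B$, and $P_1,P_2$ act on each plane as the coordinate projections.

Let $\Phi_A$ be one round of the rule on the field $A$. It acts as $\Phi(\eta\omega)$ over a plane of frequency $\omega$, and as $\diag(I,\mathsf V)$ over $\ker A$. Define $S_\eta$ and $G_\eta$ to act as $S(\eta\omega)$ and $G(\eta\omega)$ over each plane, and as the identity over $\ker A$.

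The projectors onto $\ker A$ and $\ker(A^2+\omega^2I)$ are polynomials in $A$, and $J$ and $\cC$ generate $\cA_0$. Hence all blocks of $S_\eta^{\pm1}$ and $G_\eta$ lie in $\cA$, and
\[
S_\eta\Phi_AS_\eta^{-1}=\diag(G_\eta,\mathsf V+\eta M).
\]
There are finitely many frequencies, so the statements about $G_\eta$ follow from $G^\top G=\gamma I$.

\emph{Step 3: the nonlinear field.}
Substitute $F(q_l)=Aq_l+E(q_l)$ in \eqref{eq:rule}, and eliminate the queries one at a time, treating the vectors $E(q_l)$ as inputs. With $\mathsf c_j:=(\mathsf c_{kj})_k$, this gives
\begin{align*}
q_j&=z+\eta Mz+Mv+\eta\sum_{l<j}ME(q_l),\\
\begin{pmatrix}z^+\\v^+\end{pmatrix}&=\Phi_A\begin{pmatrix}z\\v\end{pmatrix}-\eta\sum_j\left[\begin{pmatrix}\mathsf b_j\\\mathsf c_j\end{pmatrix}+\eta M\right]E(q_j).
\end{align*}
Since $S_\eta^{-1}=I+\eta M$, we have $z=\zeta+\eta M\zeta+\eta^2M\mu$ and $v=\eta M\zeta+\eta M\mu$. The first line then becomes \eqref{eq:nf-q}. Multiplying the second line by $S_\eta$ gives \eqref{eq:nf-zeta} and \eqref{eq:nf-mu}.
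\end{proof}

\section{A smooth counterexample}

Alternating GDA evaluates the two partial gradients at different points. We perturb a bilinear game so that the players' gradients at those points are those of a game with a different equilibrium. The perturbation is the value of an auxiliary zero-sum game, in the spirit of convex--concave interpolation \citep{Krivchenko2024}.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
For $x\in\R^3$, write $x'\in\R^2\cong\mathbb C$ for its first two coordinates. Let $a:=(\frac14,0,0)$. For $j\ge1$ put $h_j:=2^{-j}$, $\rho_j:=(1-h_j^2)^{1/2}$ and $\kappa_j:=h_j/4$. Let $O_j$ be the circle at height $h_j$ on the unit sphere, and define
\begin{align*}
\Gamma_j^\pm&:=\{(x,y)\in O_j\times O_j:\ \pm\ip{x'}{y'}\ge\kappa_j\},\\
\Sigma_j&:=\{x:\ \norm x\le\tfrac32,\ \ip nx\le1-h_j^2/16\text{ for all }n\in O_j\}.
\end{align*}

\emph{Step 1: one perturbation for each $j$.}
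We construct a Lipschitz convex--concave function $g$ with three properties. It vanishes near $\Sigma_j\times\Sigma_j$, it has $\nabla_xg=a$ near $\Gamma_j^+$, and it has $\nabla_yg=0$ near $\Gamma_j^-$.

Put $\Lambda:=1280/h_j^2$. Define the affine functions $\ell_0:=0$, $\ell_*(x):=\ip ax$, and $\ell_n(x):=\Lambda(\ip nx-1)$ for $n\in O_j$. Consider the zero-sum game with rows $i\in\{0,*\}\cup O_j$ and columns $k\in\{0\}\cup O_j$, in which the row player maximizes $H_{ik}:=\ell_i(x)-\ell_k(y)+c_{ik}$. For $n,m\in O_j$, the constants are
\[
c_{00}=0,\quad c_{0m}=-4,\quad c_{*0}=-1,\quad c_{*m}=-2,\quad c_{n0}=2,\quad c_{nm}=-4\chi\bigl(2\ip{n'}{m'}/\kappa_j\bigr),
\]
where $\chi$ truncates to $[-1,1]$. Let $g(x,y)$ be the value of this game in mixed strategies. By the minimax theorem, $g$ is a supremum of affine functions of $x$ and an infimum of affine functions of $y$. It is therefore convex--concave. It is Lipschitz because the entries $H_{ik}$ are uniformly Lipschitz. In each of the three regions below we have $|\ell_*(x)|\le\frac12$, and we exhibit a pure saddle point.

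Near $\Sigma_j\times\Sigma_j$, all $\ell_n(x)$ and $\ell_m(y)$ are at most $-10$. So $H_{*0}$ and $H_{n0}$ are negative, while $H_{0m}$ is positive. The pair $(0,0)$ is a saddle point, and $g=0$.

For $y$ near $O_j$, let $m(y)$ be the point of $O_j$ that maximizes $\ell_m(y)$. It depends continuously on $y$, and $m(y)=y$ on $O_j$. Let $(x,y)\in\Gamma_j^+$. For each $n\in O_j$, either $\ip{n'}{y'}\ge\kappa_j/2$ and $c_{ny}=-4$, or $\norm{n-x}\ge\kappa_j/2$ and $\ell_n(x)\le-\Lambda\kappa_j^2/8=-10$. Hence
\[
H_{0y},H_{ny}\le-4<-\tfrac52\le H_{*y}=H_{*0}-1 .
\]
By continuity, $(*,m(y))$ is a saddle point near $\Gamma_j^+$. There $g=\ip ax-\ell_{m(y)}(y)-2$, so $\nabla_xg=a$.

Let $(x,y)\in\Gamma_j^-$. The same two cases, with the players exchanged, give $H_{xm}\ge4$ for every $m\in O_j$. Also $H_{x0}=2$, while $H_{00},H_{*0}\le0$. So $(m(x),0)$ is a saddle point near $\Gamma_j^-$. There $g=\ell_{m(x)}(x)+2$, so $\nabla_yg=0$.

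Let $g_j$ be the convolution of $g$ with a smooth probability density of sufficiently small support. Then $g_j$ is $C^\infty$ and convex--concave, and each of its derivatives of positive order is bounded. It vanishes near $\Sigma_j\times\Sigma_j$. For some $r_j>0$, it satisfies the two gradient identities within distance $r_j$ of $\Gamma_j^+$ and $\Gamma_j^-$, respectively.

\emph{Step 2: the game.}
Choose $0<\varepsilon_j\le\min\{r_j,h_j^2/16\}$ so that all derivatives of $\varepsilon_jg_j$ of orders $1,\ldots,j+1$ are bounded by $2^{-j}$. Define
\[
f(x,y):=\ip{x'}{y'}+\sum_{j\ge1}\varepsilon_jg_j(x,y).
\]
Since $g_j(0)=0$, the series converges locally uniformly with all derivatives. Thus $f$ is $C^\infty$ and convex--concave, and its gradient is Lipschitz. Every $\Sigma_j$ contains the ball of radius $\frac34$. So $f=\ip{x'}{y'}$ when $\norm x,\norm y\le\frac34$, and $0$ is an equilibrium.

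\emph{Step 3: the orbit.}
Given $\eta\in(0,1]$, choose $j$ with $h_j<\eta\le2h_j$, and choose $\alpha\in(0,\pi/3]$ with $\eta=2\sin(\alpha/2)$. Set
\[
x^t:=\bigl(\rho_je^{\mathrm i\alpha t},h_j\bigr),\qquad
\bar y^t:=\bigl(-\mathrm i\rho_je^{\mathrm i\alpha(t+1/2)},h_j\bigr),\qquad
y^t:=\bar y^t-\varepsilon_ja .
\]
Direct calculation gives
\[
x^{t+1}=x^t-\eta\bigl((\bar y^t)',0\bigr),\qquad y^{t+1}=y^t+\eta\bigl((x^{t+1})',0\bigr),
\]
and
\[
\ip{(x^t)'}{(\bar y^t)'}=-\ip{(x^{t+1})'}{(\bar y^t)'}=\rho_j^2\eta/2\ge\kappa_j .
\]
So $(x^t,y^t)$ is within $r_j$ of $\Gamma_j^+$, and $(x^{t+1},y^t)$ is within $r_j$ of $\Gamma_j^-$.

For $k\ne j$, $n\in O_k$ and $p\in O_j$, we have $1-\ip np\ge\frac12(h_j-h_k)^2\ge\frac18\max\{h_j^2,h_k^2\}$. Since $\varepsilon_j\le h_j^2/16$, all points $x^t$ and $y^t$ lie in $\Sigma_k$. The other perturbations therefore contribute nothing, and
\[
\nabla_xf(x^t,y^t)=\bigl((y^t)',0\bigr)+\varepsilon_ja=\bigl((\bar y^t)',0\bigr),\qquad
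\nabla_yf(x^{t+1},y^t)=\bigl((x^{t+1})',0\bigr).
\]
Thus $(x^t,y^t)$ is an orbit of alternating GDA on $f$, and $\norm{z^1}\le2$.

The averages of $(x^{t+1},y^t)$ converge to the point with $x=(0,0,h_j)$ and $y=(0,0,h_j)-\varepsilon_ja$. Both vectors have norm less than $\frac34$, so $\nabla_xf=-\varepsilon_ja\ne0$ there. This point is interior to $\cK$ and is not an equilibrium, so its gap is positive. The gap is continuous, and \eqref{eq:gap} gives $\liminf_T\Reg(T)/T>0$.
\end{proof}

\end{document}
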